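# Counting posterior modes in sparsity-promoting Bayesian inverse problems with unknown noise variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparsity-promoting hierarchical model with hyper-prior exponent $r\ge1$ has one posterior mode when the noise variance is known. We ask how many modes can appear when this scalar is learned under an inverse gamma or similar hyper-prior. There are two regimes. (1) *Gamma hyper-priors, $r=1$:* The worst-case number of modes is exponential in the problem size. This holds for all fixed hyper-parameters, with arbitrarily high barriers between the modes, and even for forward operators of rank two. The marginal posterior of the noise variance can also have exponentially many modes. (2) *Exponents $r>1$:* For a forward operator $F$ and a sparsifying transform $R$, at most $\operatorname{rank}F-\dim\ker R+1$ modes are separated by high barriers, and this bound is attained for every $R$. For the Bayesian lasso with $N$ linearly independent predictors and an independent variance prior, the largest number of modes lies between $2^{N/2-1}$ and $2^N$ for even $N\ge4$.

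**Key words.** Bayesian inverse problems, generalized gamma hyper-priors, unknown noise variance, multimodality, IAS algorithm

**AMS subject classifications.** 62F15, 65F22, 65K10, 90C26

## 1. Introduction

Consider the linear inverse problem
$$y=Fx+e,$$
where $F\in\mathbb R^{M\times N}$ is known, $e$ is white Gaussian noise of variance $\nu$, and $Rx$ is believed to be sparse for a given $R\in\mathbb R^{K\times N}$. A common Bayesian model makes the entries of $Rx$ conditionally Gaussian and gives their variances a generalized gamma hyper-prior with exponent $r$. Maximum a posteriori (MAP) estimates are computed with the iterative alternating sequential (IAS) algorithm. The objective is convex for $r\ge1$, and the popular choice $r=1$ approximates $\ell_1$ regularization [3, 4].

Lindbloom, Glaubitz, and Gelb [8] extended this model to transforms with nontrivial kernels and to an unknown $\nu$, which receives its own generalized gamma hyper-prior with exponent $\tilde r$. They proved that convexity survives for $\tilde r\ge1$. Their experiments, however, use the weakly informative choice $\tilde r=-1$, and there the learned variance can depend on the initialization. Since only one variable is responsible for the loss of convexity, one might expect only a few competing noise levels. We determine how many there can be.

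That there can be two is well known. Park and Casella [12] gave a bimodal example for the Bayesian lasso with independent priors on $x$ and $\nu$, and restored unimodality by scaling the prior of $x$ with the noise level. Liu and Hodges [9] studied bimodality in a Gaussian random effects model, and the number of critical points of the likelihood in such one-way models grows at most linearly [6]. The lasso path can have exponentially many pieces [10]. This does not give a count of modes, because a piece carries a mode only if its residual is consistent with its regularization parameter. We are not aware of an earlier superlinear lower bound on the number of modes caused by an unknown noise variance.

### Exponentially many modes

For $r=1$, we show that the convexity threshold in [8] separates one mode from exponentially many. For every $\tilde r<1$ there are problems of size $O(d)$ with $2^d$ modes, each of which attracts the IAS algorithm. The proof embeds the logarithmic barrier of an arbitrary polytope into the hierarchical model. We then use two polytopes. One is a variant of the construction of Allamigeon, Benchimol, Gaubert, and Joswig [2] for long central paths; see [1] for related asymptotics of integrals. The other approximates a parabola, following the idea of Pardalos and Vavasis [11] and the tent-map identity used by Yarotsky [14].

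### A sharp linear bound

For $r>1$ and $\tilde r<0$, we show that the residuals at well-separated modes are nearly orthogonal. This limits the number of such modes to $\operatorname{rank}F-\dim\ker R+1$. Exponentially many well-separated modes therefore occur only at the endpoint $r=1$ of the convex range.

### Outline

Section 2 recalls the model and reduces it to one dimension. Section 3 states the results, Section 4 applies them to common parameter choices, and Section 5 concludes. Proofs are given in the appendices.

## 2. Preliminaries

### 2.1. Notation and nomenclature

A *problem* is a triple $(F,R,y)$ with $\ker F\cap\ker R=\{0\}$. The Euclidean norm is $\|\cdot\|$. A *mode* is a local minimizer of the negative log-posterior. Modes are *$\Delta$-separated* if, on every continuous path joining two of them, the objective somewhere exceeds both endpoint values by at least $\Delta$.

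A function $f$ on $(0,\infty)$ has *$n$ wells of depth $\Delta$* if there are points $\mu_1<\dots<\mu_{2n-1}$ with
$$f(\mu_{2j})>\max\{f(\mu_{2j-1}),f(\mu_{2j+1})\}+\Delta,\qquad j=1,\dots,n-1.$$
The wells are the $n$ intervals into which $\mu_2,\mu_4,\dots$ divide $(0,\infty)$. This property is inherited by any function that is close enough to $f$ at these finitely many points.

### 2.2. The hierarchical Bayesian model

Let $\mathrm{GG}(r,\beta,\vartheta)$ have density proportional to $\theta^{r\beta-1}e^{-(\theta/\vartheta)^r}$. The model of [8] is
$$y\mid x,\nu\sim\mathcal N(Fx,\nu I),\quad Rx\mid\theta\sim\mathcal N(0,\operatorname{diag}\theta),\quad \theta_i\overset{\rm ind}\sim\mathrm{GG}(r,\beta,\vartheta),\quad \nu\sim\mathrm{GG}(\tilde r,\tilde\beta,\tilde\vartheta).$$
Up to a constant, its negative log-posterior is
$$\mathcal G(x,\theta,\nu)=\frac{\|Fx-y\|^2}{2\nu}+\sum_{i=1}^K\left[\frac{[Rx]_i^2}{2\theta_i}+\Big(\frac{\theta_i}{\vartheta}\Big)^r-\eta\log\theta_i\right]+h(\nu),$$
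where
$$\eta=r\beta-\tfrac32,\qquad h(\nu)=(\nu/\tilde\vartheta)^{\tilde r}+\tfrac\kappa2\log\nu,\qquad \kappa=M+2-2\tilde r\tilde\beta .$$
Unless stated otherwise, $r\ge1$ and $\eta>0$. As in [8], we assume either $\tilde r<0$, in which case $\kappa>0$, or else $\tilde r>0$ and $\kappa<0$. In both cases $h(\nu)\to\infty$ as $\nu\to0$ and as $\nu\to\infty$. The *generalized IAS algorithm* starts from some $x^{(0)}$ and minimizes $\mathcal G$ over $\theta$, $\nu$, and $x$ in turn.

### 2.3. Existing convexity results

**Theorem 2.1** ([8]). *For fixed $\nu$, the function $\mathcal G$ is strictly convex in $(x,\theta)$. If $\tilde r\ge1$ and $\kappa<0$, it is strictly convex in $(x,\theta,\nu)$.*

### 2.4. Reduction to the noise variance

Eliminating $\theta$ gives the penalty
$$P(x)=\sum_{i=1}^K\phi([Rx]_i),\qquad \phi(t)=\min_{\theta>0}\Big\{\frac{t^2}{2\theta}+\Big(\frac\theta\vartheta\Big)^r-\eta\log\theta\Big\}.$$
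Eliminating $x$ as well gives
$$E(\nu)=\min_x\Big\{\frac{\|Fx-y\|^2}{2\nu}+P(x)\Big\},\qquad \Phi=E+h .$$
We write $x(\nu)$ for the minimizer and $\rho(\nu)=\|Fx(\nu)-y\|^2$.

**Lemma 2.2.**

1. *The map $\nu\mapsto x(\nu)$ is real analytic and $E'=-\rho/(2\nu^2)$. The function $\rho$ is nondecreasing and $\rho/\nu^2$ is nonincreasing.*
2. *The stationary points of $\mathcal G$ are finite in number and correspond bijectively to the solutions of*
$$\rho(\nu)/\nu=\kappa+2\tilde r(\nu/\tilde\vartheta)^{\tilde r}.\tag{2.1}$$
*The modes correspond to the local minimizers of $\Phi$.*
3. *If $\Phi$ has $n$ wells of depth $\Delta$, then $\mathcal G$ has $n$ modes that are $\Delta$-separated.*
4. *Every mode is the limit of the generalized IAS algorithm for a nonempty open set of initializations.*

*Proof.* See Appendix A. ∎

## 3. The number of modes

### 3.1. Gamma hyper-priors

We consider three types of problems: **(I)** $R=I_N$, **(II)** $\operatorname{rank}F=2$, and **(III)** $F=I_N$.

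**Theorem 3.1.** *Let $r=1$, and fix $\eta,\vartheta,\tilde\vartheta>0$ and one of the three types.*

1. *Fix $\tilde r<0$ and $\tilde\beta>0$. There is a constant $C$ such that, for all $d\ge1$ and $\Delta>0$, some problem of that type with $M,N,K\le Cd$ has more than $2^{d-1}$ modes that are $\Delta$-separated. For type (II) one can take $K\le4d+C$.*
2. *Fix $0<\tilde r<1$. For all $d\ge1$, all $\Delta>0$, and every $\tilde\beta$ with $\kappa<0$, some problem of that type with $N\le M=K=2d+2$ has more than $2^d$ modes that are $\Delta$-separated.*

*Proof.* See Appendices C and D. ∎

The growth cannot be faster than exponential.

**Theorem 3.2.** *If $r=1$, then $\mathcal G$ has at most $4^{N+1}9^K$ stationary points.*

*Proof.* See Appendix A. ∎

Thus, for $r=1$, the largest number of modes among problems with $M,N,K\le n$ is one if $\tilde r\ge1$ and $2^{\Theta(n)}$ if $\tilde r<1$.

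### 3.2. The marginal posterior of the noise variance

Modes of a joint density may carry negligible probability. The next result shows that the phenomenon also occurs after $x$ and $\theta$ are integrated out. It does not require $\eta>0$, and it includes the Laplace prior, $\beta=1$.

**Theorem 3.3.** *Fix $r=1$, $\beta\ge1$, $\tilde r<0$, and $\vartheta,\tilde\beta,\tilde\vartheta>0$. There is a constant $C$ such that, for all $d\ge1$ and $\Delta>0$, some problem with $R=I_N$, $N\le4d+C$, and $M\le Cd$ has the following properties.*

1. *The negative logarithm of the marginal posterior density of $\log\nu$ has $2^{d-1}+1$ wells of depth $\Delta$.*
2. *If $\beta$ is rational and $2\tilde r\tilde\beta$ is an integer, every well has posterior probability at least $p_d>0$, where $p_d$ does not depend on $\Delta$.*

*Proof.* See Appendix C. ∎

### 3.3. Hyper-priors with $r>1$

**Theorem 3.4.** *Let $r>1$ and $\tilde r<0$, and put*
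$$D=\operatorname{rank}F-\dim\ker R,\qquad A=\max\Big\{40\,\frac{r+1}{r-1},\ 2^{1/(2|\tilde r|)}\Big\}.$$

1. *For every $\Delta>0$, a set of $\Delta$-separated modes has at most*
$$(D+1)\left\lceil\frac{\log A}{\log(1+\Delta/\kappa)}\right\rceil$$
*elements. In particular, it has at most $D+1$ elements if $\Delta\ge A\kappa$.*
2. *For every $R$, every $1\le D\le\operatorname{rank}R$, every $M\ge D+\dim\ker R$, and every $\Delta>0$, there are $F$ and $y$ with these values of $D$ and $M$ and with $D+1$ modes that are $\Delta$-separated.*

*Proof.* See Appendix E. ∎

The bound does not involve $K$, $\eta$, $y$, or the conditioning of $F$ and $R$. It grows only like $\log\frac1{r-1}$ as $r\downarrow1$.

### 3.4. The $\ell_1$ limit

Let $r=1$ and $\lambda=\sqrt{2/\vartheta}$. As $\eta\downarrow0$, the penalty $\phi(t)$ tends to $\lambda|t|$, and the objective becomes
$$\mathcal G_0(x,\nu)=\frac{\|Fx-y\|^2}{2\nu}+\lambda\|Rx\|_1+h(\nu).$$
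For $R=I_N$ and $\tilde r=-1$, this is the Bayesian lasso with an independent inverse gamma prior on $\nu$.

**Theorem 3.5.** *Let $\tilde r=-1$ and $\lambda,\tilde\beta,\tilde\vartheta>0$.*

1. *If $F$ is injective, distinct modes of $\mathcal G_0$ have distinct supports of $Rx$. Hence there are at most $2^K$ modes.*
2. *For $R=I_N$ and even $N\ge4$, there are an invertible $F$ and a vector $y$ for which $\mathcal G_0$ has more than $2^{N/2-1}$ modes.*

*Proof.* See Appendix D. ∎

**Remark 3.6.** In one-dimensional total variation denoising, the supports of $Rx(\nu)$ are nested [5]. Part 1 then leaves at most $N$ modes. For the lasso, the bound $2^N$ is exponentially smaller than the maximal number $(3^N+1)/2$ of pieces of the path [10].

## 4. Common parameter choices

The denoising test in [8] uses $r=1$, $\eta=10^{-3}$, $\tilde r=-1$, and $\tilde\beta=1$. These values satisfy both parts of Theorem 3.3.

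With the same values and $M=2$ observations, we have $\kappa=6$. Taking $d=101$ and $m=5797$ in Appendix C gives a transform with $K=6206$ rows and more than $2^{100}$ modes, separated by barriers of any prescribed height. For $r=1.001$, by contrast, no problem with two observations has more than $51$ modes that are $6$-separated, and at most three modes are separated by sufficiently high barriers.

The lower bounds are worst-case statements. The examples in Theorem 3.1(1) have $\eta K>\kappa$, which does not hold in the experiments of [8]. They also span a very large range of variances. This is unavoidable when $\tilde r<0$: by (E.2) below, the variances of $n$ modes that are $\Delta$-separated span a ratio of at least $(1+\Delta/\kappa)^{4(n-1)}$.

## 5. Summary

Learning one noise variance can turn a strictly convex MAP problem into one with exponentially many attracting modes. Under inverse gamma type hyper-priors, these modes can be separated by arbitrarily high barriers when $r=1$. When $r>1$, the maximal number of such modes is exactly $\operatorname{rank}F-\dim\ker R+1$. We have not determined the base of the exponential growth, the number of arbitrarily shallow modes for $r>1$, or the behavior for $r>1$ with $0<\tilde r<1$.

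## Appendix A. Proofs of Lemma 2.2 and Theorem 3.2

The minimizer $\theta(t)$ in the definition of $\phi$ is the unique positive solution of
$$t^2=2\theta\big(r(\theta/\vartheta)^r-\eta\big).\tag{A.1}$$
It is analytic, even, and increasing in $|t|$. Logarithmic differentiation gives $0\le t\theta'/\theta<2/(r+1)$. Therefore
$$\phi'(t)=\frac t{\theta(t)},\qquad \phi''(t)>\frac{r-1}{r+1}\cdot\frac1{\theta(t)}\ge0.\tag{A.2}$$
For $r=1$, solving (A.1) gives
$$\phi(t)=\sqrt{\eta^2+\lambda^2t^2}-\eta\log\big(\eta+\sqrt{\eta^2+\lambda^2t^2}\big)+\text{const}.\tag{A.3}$$

*Proof of Lemma 2.2.* (1) By (A.2) and the kernel condition, the objective defining $E$ is coercive and has a positive definite Hessian. The implicit function theorem gives analyticity, and differentiation gives $E'$. The function $E$ is convex in $\nu$, being a partial minimum of a jointly convex function. It is concave in $1/\nu$, being a minimum of affine functions. These two facts are the monotonicity statements.

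(2) By Theorem 2.1, every stationary point lies on the continuous curve $\nu\mapsto(x(\nu),\theta(Rx(\nu)),\nu)$. On this curve $\mathcal G=\Phi$ and $\partial_\nu\mathcal G=\Phi'$, while $\mathcal G\ge\Phi$ everywhere. This gives both correspondences, and $\Phi'=0$ is (2.1). Comparison with $x=0$ gives $\rho\le\|y\|^2$, so the solutions of (2.1) lie in a compact subset of $(0,\infty)$. By analyticity there are finitely many.

(3) The minimum of $\Phi$ over each well is attained in its interior. A path between two wells must pass through every intermediate value of $\nu$.

(4) The right-hand side of (2.1) is strictly increasing and changes sign. Hence the $\nu$-subproblem has a unique critical point, which depends continuously on $x$. One IAS sweep is thus a continuous map $x\mapsto x^+$. It strictly decreases $\min_{\theta,\nu}\mathcal G(x,\theta,\nu)$ unless $x^+=x$, and its fixed points correspond to the stationary points. By (2), a mode is an isolated fixed point and a strict local minimizer of this Lyapunov function. It is therefore asymptotically stable. ∎

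*Proof of Theorem 3.2.* Put $w_i=\phi'([Rx]_i)$. By (A.1), the analytic arc $\nu\mapsto(x,w,\rho,\nu)$ satisfies
$$F^T(y-Fx)=\nu R^Tw,\qquad [Rx]_i(\lambda^2-w_i^2)=2\eta w_i,\qquad \rho=\|Fx-y\|^2.$$
Along the arc, the Jacobian with respect to $(x,w,\rho)$ is nonsingular, since eliminating $w$ leaves a positive definite matrix. The arc thus lies on a single irreducible component of the complex solution set, and this component is a curve.

Bézout's inequality [7] bounds the sum of the degrees of the components by the product of the degrees of the equations, which is at most $\delta=2^{N+1}3^K$. Projecting onto the $(\nu,\rho)$-plane gives an irreducible polynomial $Q$ of degree at most $\delta$ with $Q(\nu,\rho(\nu))\equiv0$.

Write (2.1) as $\rho(\nu)=q(\nu)$. Every solution is a zero of $Q(\nu,q(\nu))$, which is a linear combination of at most $(\delta+1)(\delta+2)/2\le\delta^2$ real powers of $\nu$. Unless it vanishes identically, Descartes' rule for real exponents, applied to its real or imaginary part, allows fewer than $\delta^2$ positive zeros.

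If it does vanish identically, the graphs of the distinct analytic functions $\rho$ and $q$ both lie on $\{Q=0\}$. Their intersections are then singular points of this irreducible curve, and there are at most $(\delta-1)(\delta-2)/2$ of those. ∎

## Appendix B. Embedding a polytope into the model

We use the following consequence of [13, Theorem 7.17, Exercise 7.32, and Theorem 7.33]. Let $f$ be a lower semicontinuous convex function with bounded sublevel sets whose domain has nonempty interior. If finite convex functions converge to $f$ on a dense subset of $\mathbb R^n$, then their infima converge to $\min f$.

Let $\mathcal Q=\{z\in\mathbb R^n:s_i(z)\ge0,\ i=1,\dots,J\}$ be a bounded polytope with nonempty interior, with nonconstant affine *slacks* $s_i$. Let $\ell$ and $c$ be affine functions, with $c$ nonconstant. Let $\psi:\mathbb R\to\mathbb R$ be continuous, with
$$\psi(t)=\lambda|t|-\alpha\log|t|+c_0+o(1)\quad\text{as }|t|\to\infty,\qquad\alpha\ge0.\tag{B.1}$$
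By (A.3), $\psi=\phi$ satisfies this with $\alpha=\eta$ when $r=1$. Define $B=\ell-\alpha\sum_i\log s_i$ on $\mathcal Q$, omitting the sum if $\alpha=0$, and $B=+\infty$ elsewhere. Put
$$W(\nu)=\min_z\Big\{\frac{c(z)^2}{2\nu}+B(z)\Big\}.$$

**Lemma B.1.**

1. *Let $\psi$ be convex and take the place of $\phi$. On any finite set of variances, $W$ can be approximated arbitrarily well, up to an additive constant, by the function $E$ of a problem with $K=J+1$. The problem can be of type (I) with any $M\ge J-n+2$, of type (II) with $N=n+1$ and any $M\ge2$, or of type (III) with any $M=N\ge n+1$. In type (I) with $M=N$, the matrix $F$ can be taken invertible.*
2. *Let $\ell=0$, $\tilde r<0$, and $M\ge J-n+2$, and give $x$ the prior density proportional to $\exp(-\sum_i\psi(x_i))$. The density with respect to $\log\nu$ that is proportional to*
$$\nu^{\tilde r\tilde\beta-(M-J-1+n)/2}\,e^{-(\nu/\tilde\vartheta)^{\tilde r}}\int_{\mathcal Q}e^{-c(z)^2/(2\nu)}\prod_is_i(z)^\alpha\,dz\tag{B.2}$$
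*can be approximated arbitrarily well, simultaneously in $L^1$ and on any finite set, by the marginal posterior of a type (I) problem with $N=J+1$.*

*Proof.* For $L\ge1$, define the affine map $a:\mathbb R^n\to\mathbb R^{J+1}$ by
$$a_i=Ls_i\quad(1\le i\le J),\qquad a_0=L^2+\ell/\lambda-L\sum_{i=1}^Js_i .$$
It is injective because $\mathcal Q$ is bounded. With $s^-=\max\{-s,0\}$,
$$\lambda\sum_{i=0}^J|a_i|\ge\lambda L^2+\ell+2\lambda L\sum_{i=1}^Js_i^-,\tag{B.3}$$
and equality holds where $a_0\ge0$. By (B.1), the functions
$$B_L=\sum_{i=0}^J\psi(a_i)-\lambda L^2+\alpha(J+2)\log L-(J+1)c_0$$
therefore converge to $B$ as $L\to\infty$ at every point where no slack vanishes.

(1) By the quoted fact, $W_L(\nu)=\min_z\{c^2/(2\nu)+B_L\}$ tends to $W(\nu)$. It remains to approximate $W_L$ for fixed $L$.

For type (I), write $x\in\mathbb R^{J+1}$ uniquely as $x=a(z)+Zw$, where the $J+1-n$ columns of $Z$ are an orthonormal basis of the normal space of $a(\mathbb R^n)$. Both $z$ and $w$ are affine in $x$, so we can choose $F$ and $y$ with
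$$\|Fx-y\|^2=\omega^2\|w\|^2+c(z)^2.$$
For type (II), take $x=(z,x_0)$ and
$$Rx=a(z)+(x_0-1)a(0),\qquad \|Fx-y\|^2=\omega^2(x_0-1)^2+c(z)^2.$$
In both cases the kernel condition holds, and appending zero rows gives the desired $M$. The objectives are coercive and increase with $\omega$. As $\omega\to\infty$, their minima thus converge to the minima under the constraints $w=0$ and $x_0=1$, respectively. These equal $W_L(\nu)$ plus a constant.

Both matrices $F$ become invertible if we append $n-1$ suitable rows of norm $\varepsilon$, with zero data, in place of the zero rows. This increases $E(\nu)$ by $O(\varepsilon^2)$. For type (III), do so for the type (II) problem, add $M-n-1$ directly observed unknowns on which $R$ vanishes, and take $Fx$ as the new unknown. The last two steps do not change $E$.

(2) Use the type (I) problem with zero rows, and substitute $w=\sqrt\nu\,w'/\omega$. The marginal likelihood of $\nu$ is proportional to $\nu^{-(M-J-1+n)/2}$ times
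$$\iint\exp\Big(-\frac{\|w'\|^2}2-\frac{c(z)^2}{2\nu}-\sum_i\psi(x_i)\Big)\,dw'\,dz .$$
For fixed $L$ we have $\sum_i\psi(x_i)\ge\|z\|/C-C$, with $C$ independent of $\omega$ and $\nu$. By dominated convergence, the double integral tends to a constant multiple of $\int e^{-c^2/(2\nu)-B_L}\,dz$ as $\omega\to\infty$.

Next, (B.1) and (B.3) give
$$B_L\ge2\lambda\sum_is_i^--C\log(2+\|z\|)$$
uniformly in $L\ge1$. The sum grows linearly in $\|z\|$ because $\mathcal Q$ is bounded. Dominated convergence as $L\to\infty$ yields the integral in (B.2).

In both limits the integrals are bounded uniformly in $\nu$. The prefactor in (B.2) is integrable with respect to $\log\nu$ because $\tilde r<0$. Hence the normalized densities converge both pointwise and in $L^1$. ∎

## Appendix C. Proofs of Theorem 3.1(1) and Theorem 3.3

Fix integers $d,m\ge1$ and let $T\ge1$. Put
$$g_k=e^{2^{d-k-1}T},\qquad v_0=g_0,\qquad \bar\sigma=e^{2^dT}.$$
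In the variables $u_0,\dots,u_d$, $v_1,\dots,v_d$, and $t_1,\dots,t_m$, define $\mathcal Q$ by
$$
\begin{gathered}
0\le u_0\le\bar\sigma,\qquad t_1,\dots,t_m\ge0,\qquad t_1+\dots+t_m\le v_d,\\
0\le u_k,\quad u_k\le g_ku_{k-1},\quad u_k\le g_kv_{k-1},\quad v_k\le u_{k-1}+v_{k-1}\qquad(1\le k\le d),
\end{gathered}
$$
with the inequality $u_d\ge0$ listed twice. Thus $n=2d+m+1$ and $J=4d+m+4$. The second line is the recursion of [2] with different constants. We take $c=u_0$ and $\ell=0$.

Write $\nu=\sigma^2$ and $\sigma=e^{T\tau}$, and let $\delta(\tau)=\operatorname{dist}(\tau,2\mathbb Z)$. In this appendix, "const" and $\propto$ hide quantities that are independent of $\tau$. The bounds in $O(1)$ and $\asymp$ are independent of both $\tau$ and $T$.

**Lemma C.1.** *Let $Y=e^{T(\tau-\delta(\tau))/2}$. For $0\le\tau\le2^d$,*
$$W(\nu)=-\alpha\log\big(\sigma^{2d+2}Y^m\big)+\mathrm{const}+O(1),\tag{C.1}$$
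$$\int_{\mathcal Q}e^{-u_0^2/(2\nu)}\prod_is_i^\alpha\,dz\asymp\mathrm{const}\cdot\big(\sigma^{2d+2}Y^m\big)^\alpha\,\sigma^{d+1}Y^m.\tag{C.2}$$
*Estimate (C.1) also holds for the section of $\mathcal Q$ given by $t_1=\dots=t_m$.*

*Proof.* Put $U_0=\sigma$, $V_0=v_0$, and
$$U_k=g_k\min\{U_{k-1},V_{k-1}\},\qquad V_k=\max\{U_{k-1},V_{k-1}\}.$$
Then $U_kV_k\propto\sigma$. The functions $f_k=T^{-1}\log(U_k/V_k)$ satisfy $f_0=\tau-2^{d-1}$ and $f_k=2^{d-k-1}-|f_{k-1}|$. By induction,
$$f_k=\operatorname{dist}(\tau,2^{d-k+1}\mathbb Z)-2^{d-k-1}.$$
Taking $k=d$ gives $V_d\propto Y$.

Assign the *nominal sizes* $U_k$, $V_k$, and $V_d$ to the coordinates $u_k$, $v_k$, and $t_j$. The slacks that are not coordinates receive the following nominal sizes.

| slack | $\bar\sigma-u_0$ | $g_ku_{k-1}-u_k$ | $g_kv_{k-1}-u_k$ | $u_{k-1}+v_{k-1}-v_k$ | $v_d-\sum_jt_j$ |
|---|---|---|---|---|---|
| size | $\bar\sigma$ | $g_kU_{k-1}$ | $g_kV_{k-1}$ | $V_k$ | $V_d$ |

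Since $U_kV_k\propto\sigma$, the product of the nominal sizes of all $J$ slacks is proportional to $\sigma^{2d+2}Y^m$. The product over the $n$ coordinates is proportional to $\sigma^{d+1}Y^m$.

On $\mathcal Q$ all coordinates are nonnegative. With $\xi=\max\{1,u_0/\sigma\}$, induction gives $u_k\le2^k\xi U_k$ and $v_k\le2^k\xi V_k$. Hence every coordinate and every slack is at most $2^d\xi$ times its nominal size. In particular, $\mathcal Q$ is bounded.

Conversely, consider the box in which
$$\frac{u_k}{U_k},\ \frac{v_k}{V_k}\in4^{-k-1}[1,2],\qquad \frac{m\,t_j}{V_d}\in4^{-d-2}[1,2],$$
with $v_0$ kept at its fixed value. In each inequality that bounds $u_k$, $v_k$, or $\sum_jt_j$ from above, the left side is then at most half of the right side. So the box lies in the interior of $\mathcal Q$. On it, $u_0\le\sigma$ and all slacks are comparable to their nominal sizes. It also contains points with equal $t_j$.

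The box gives the upper bound in (C.1) and the lower bound in (C.2). For the opposite bounds, use $u_0^2/(2\nu)\ge(\xi^2-1)/2$. For (C.1), it suffices that $\xi^2/2-\alpha J\log\xi$ is bounded below. For (C.2), split $\mathcal Q$ into the sets $j\le\xi<j+1$ and use
$$\sum_{j\ge1}(j+1)^{n+\alpha J}e^{-(j^2-1)/2}<\infty.\qquad∎$$

*Proof of Theorem 3.1(1).* Choose the least $M\ge2d+5$, and then the least $m$, such that
$$\eta(2d+2)<\kappa<\eta(2d+2+m).\tag{C.3}$$
Both are $O(d)$. The term $(\nu/\tilde\vartheta)^{\tilde r}$ is bounded for $\nu\ge1$, so (C.1) with $\alpha=\eta$ gives
$$W+h=T\Big[\big(\kappa-\eta(2d+2)\big)\tau-\frac{\eta m}2\big(\tau-\delta(\tau)\big)\Big]+\text{const}+O(1).$$
By (C.3), the bracket increases strictly on each interval $[2j,2j+1]$ and decreases strictly on each $[2j+1,2j+2]$. For large $T$, the points $\tau=0,1,\dots,2^d$ therefore exhibit $2^{d-1}+1$ wells of depth $\Delta$.

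Lemmas B.1(1) and 2.2(3) now give the modes. For type (I), note that $J-n+2=2d+5$. For type (III), use the section $t_1=\dots=t_m$, which has dimension $2d+2$. For type (II), we may choose the least $M\ge2$ instead. Then $m$ is bounded independently of $d$, and $K=4d+m+5$. ∎

*Proof of Theorem 3.3.* Integrating out $\theta_i$ gives $x_i$ a density proportional to $|t|^{\beta-1/2}K_{\beta-1/2}(\lambda|t|)$, where $K_{\beta-1/2}$ is the modified Bessel function. Its negative logarithm is continuous and satisfies (B.1) with $\alpha=\beta-1$. By Lemma B.1(2), it suffices to study the density $f$ in (B.2).

Since $J+1-n=2d+4$, estimate (C.2) shows that, after multiplication by a constant,
$$f\asymp\exp\Big(T\Big[(M^*-M)\tau-\frac{\beta m}2\delta(\tau)\Big]\Big),\qquad0\le\tau\le2^d,$$
where
$$M^*=2\tilde r\tilde\beta+d+3+\beta(2d+2+m/2).$$
Fix $m\ge\max\{2,4|\tilde r|\tilde\beta\}$ and let $M$ be an integer nearest to $M^*$. Then $M\ge3d+5$ and $|M^*-M|<\beta m/2$. For large $T$, this proves part 1.

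In part 2, increasing $m$ by a bounded amount makes $M^*$ an integer, so that $f\asymp e^{-\beta mT\delta(\tau)/2}$. Since $d\log\nu=2T\,d\tau$, each well has mass $\asymp1$ within $0\le\tau\le2^d$.

It remains to bound the two tails. For $\sigma<1$, the integral in (B.2) is at most its value at $\sigma=1$, and the prefactor is integrable and independent of $T$. For $\sigma>\bar\sigma$, the integral is at most $e^{1/2}$ times its value at $\bar\sigma$, so $f=O(\bar\sigma/\sigma)$. Both tails thus have mass $O(1)$, which proves part 2. ∎

## Appendix D. Proofs of Theorem 3.1(2) and Theorem 3.5

Here we use
$$\mathcal Q=\{(z_0,\dots,z_d):\ z_k\ge\pm2z_{k-1}-1\ \ (1\le k\le d),\quad z_d\le1\}.$$
It has $n=d+1$ and $J=2d+1$, lies in $[-1,1]^{d+1}$, and contains the origin in its interior.

**Lemma D.1.** *Let $g$ be smooth, with $g_1=g'(1)$ and $g_2=-g''(1)$ satisfying $0<g_2<2g_1$. Then there are affine functions $c$ and $\ell$, with $c$ nonconstant, such that*
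$$\Psi(\mu)=\min_{\mathcal Q}\{c^2/(2\mu)+\ell\}+g(\mu)$$
*has $2^d+1$ wells of some positive depth.*

*Proof.* Let $\ell_0=4^{-d}+\sum_{k=1}^d4^{-k}(2z_k+1)$. Telescoping gives
$$\ell_0-z_0^2=\sum_{k=1}^d4^{-k}\big[(z_k+1)^2-4z_{k-1}^2\big]+4^{-d}(1-z_d^2).$$
This is nonnegative on $\mathcal Q$. It vanishes exactly when $z_k=2|z_{k-1}|-1$ for all $k$ and $z_d=\pm1$. These are $2^d+1$ points with distinct values of $z_0$.

Put $b=g_1g_2/(2g_1-g_2)$ and $\chi=g_1/(g_1+b)$, and take
$$c=\sqrt{2g_1}\,(1+\varepsilon z_0),\qquad \ell=-2g_1\varepsilon z_0+b\varepsilon^2\ell_0 .$$
Using $u^2/\mu=2u-\mu+(u-\mu)^2/\mu$ and Taylor's formula, we find as $\varepsilon\to0$ that
$$
\begin{aligned}
\frac{\Psi(1+\varepsilon\zeta)-g(1)-g_1}{\varepsilon^2}\ \longrightarrow\ &\min_{\mathcal Q}\big\{g_1(z_0-\zeta)^2+b\ell_0\big\}-\frac{g_2}2\zeta^2\\
=\ &\min_{\mathcal Q}\big\{(g_1+b)(z_0-\chi\zeta)^2+b(\ell_0-z_0^2)\big\}.
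\end{aligned}
$$
The limit is zero at exactly $2^d+1$ values of $\zeta$ and positive elsewhere. Any sufficiently small $\varepsilon>0$ therefore works. ∎

*Proof of Theorem 3.1(2).* Apply Lemma D.1 to $g(\mu)=\mu^{\tilde r}$. For $H>0$, put $\bar\nu=\tilde\vartheta H^{1/\tilde r}$, and define $W$ using $\sqrt{H\bar\nu}\,c$, $H\ell$, and $\alpha=\eta$. After division by $H$, the barrier has weight $\eta/H$. Hence, as $H\to\infty$,
$$H^{-1}\big[W(\bar\nu\mu)+h(\bar\nu\mu)-\tfrac\kappa2\log\bar\nu\big]\to\Psi(\mu).$$
For large $H$, the function $W+h$ thus has $2^d+1$ wells of depth $\Delta$. Apply Lemmas B.1(1) and 2.2(3) with $M=2d+2$. ∎

*Proof of Theorem 3.5.* (1) Fix a support $S$. Let $X$ be the subspace of all $x$ for which $Rx$ vanishes outside $S$, and let $\Pi$ be the orthogonal projector onto $FX$. Put $a=\|y-\Pi y\|^2+2\tilde\vartheta$.

Let $(x,\nu)$ be a mode with support $S$. Since $F$ is injective, there is a $w\in FX$ such that $\lambda\|Rv\|_1\ge\langle w,Fv\rangle$ for all $v\in X$, with equality near $x$. Optimality in $x$ gives $Fx=\Pi y-\nu w$.

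Consider the curve in $X$ defined by $Fv=\Pi y-\mu w$, with variance $\mu$ near $\nu$. The derivative of $\mathcal G_0$ along it is $-(\|w\|^2\mu^2-\kappa\mu+a)/(2\mu^2)$. A local minimum must occur at the smallest root, so
$$\nu=\frac{2a}{\kappa+\sqrt{\kappa^2-4a\|w\|^2}}.\tag{D.1}$$

Let $(x',\nu')$ be another mode with support $S$ and associated vector $w'$. The defining inequalities for $w$ and $w'$ give
$$0\le\langle w-w',Fx-Fx'\rangle=\langle w-w',\nu'w'-\nu w\rangle.$$
By the Cauchy–Schwarz inequality,
$$(\|w\|-\|w'\|)(\nu\|w\|-\nu'\|w'\|)\le0.$$
If $\nu<\nu'$, then (D.1) gives $\|w\|<\|w'\|$, and the product is positive. By symmetry we conclude that $\nu=\nu'$. Strict convexity in $x$ then gives $x=x'$.

(2) Write $N=2d+2$. For large $\bar\nu$, the function $g(\mu)=h(\bar\nu\mu)$ satisfies the hypothesis of Lemma D.1, because $g_1$ and $g_2$ both tend to $\kappa/2$. Apply Lemma B.1(1) with $\psi(t)=\lambda|t|$, the functions $\sqrt{\bar\nu}\,c$ and $\ell$, and $M=N$. Each of the $2^d+1$ wells contains a mode, as in Lemma 2.2(3). ∎

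## Appendix E. Proof of Theorem 3.4

Throughout, $\tilde r<0$. We call a solution of (2.1) a *stationary variance*. Every such variance satisfies $\rho(\nu)\le\kappa\nu$.

**Lemma E.1.** *Let $r\ge1$, let $\nu<\nu'$ be stationary variances, and put $b=\sqrt{\nu'/\nu}$. Then*
$$0\le E(\nu)-E(\nu')\le\kappa(b-1),\tag{E.1}$$
$$|\Phi(\nu)-\Phi(\nu')|\le\kappa(b-1).\tag{E.2}$$

*Proof.* By Lemma 2.2(1), $\rho(\mu)\le\kappa\min\{\mu^2/\nu,\nu'\}$ on $[\nu,\nu']$. Integrating $\rho/(2\mu^2)$ on the two sides of $\sqrt{\nu\nu'}$ gives (E.1). For $\mu\ge\nu$ we have $0\le2\mu h'(\mu)\le\kappa$, so $0\le h(\nu')-h(\nu)\le\kappa\log b$. The changes in $E$ and $h$ have opposite signs, and (E.2) follows. ∎

The next lemma is the only step of the upper bound that uses $r>1$.

**Lemma E.2.** *Let $r>1$ and $\Lambda=4(r+1)/(r-1)$. For all $x,x'$,*
$$0\le\langle\nabla P(x)-\nabla P(x'),x-x'\rangle\le\Lambda\big[P(x)-P(x')-\langle\nabla P(x'),x-x'\rangle\big].$$

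*Proof.* It suffices to treat $\phi$ at two scalars $t,t'$. Let $\bar\theta=\max\{\theta(t),\theta(t')\}$. By (A.2), the bracket is at least $\frac{r-1}{2(r+1)}(t-t')^2/\bar\theta$.

The middle expression is symmetric in $t,t'$ and invariant under a common sign change, so we may assume $t\ge|t'|$ in estimating it. If $t'\ge0$, then $\phi'(t)-\phi'(t')\le(t-t')/\bar\theta$. If $t'<0$, then $\phi'(t)-\phi'(t')\le2\phi'(t)\le2(t-t')/\bar\theta$. In both cases the middle expression is at most $2(t-t')^2/\bar\theta$. ∎

**Lemma E.3.** *Let $r>1$, and let $\nu_0<\dots<\nu_{2n}$ be stationary variances with $b_l:=\sqrt{\nu_l/\nu_{l-1}}\ge A$ for all $l$. Then $n\le D$.*

*Proof.* Let $\Pi$ be the orthogonal projector onto the range of $F$. Put $x_j=x(\nu_j)$ and $p_j=\Pi y-Fx_j$. Optimality gives $\nabla P(x_j)=F^Tp_j/\nu_j$. Hence $p_j$ lies in the range of $F$ and is orthogonal to $F\ker R$. These conditions define a space of dimension $D$. We show that $p_2,p_4,\dots,p_{2n}$ are linearly independent by estimating their scaled Gram matrix
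$$\Gamma_{jk}=\frac{\langle p_j,p_k\rangle}{\kappa\sqrt{\nu_j\nu_k}}.$$

Let $j<k$. Since $F(x_j-x_k)=p_k-p_j$,
$$\Big(\frac1{\nu_j}+\frac1{\nu_k}\Big)\langle p_j,p_k\rangle=\frac{\|p_j\|^2}{\nu_j}+\frac{\|p_k\|^2}{\nu_k}+\langle\nabla P(x_j)-\nabla P(x_k),x_j-x_k\rangle.$$
Optimality of $x_k$ and convexity of the data term give
$$P(x_j)-P(x_k)-\langle\nabla P(x_k),x_j-x_k\rangle\le\frac{\rho(\nu_j)}{2\nu_k}+P(x_j)-E(\nu_k)\le E(\nu_j)-E(\nu_k).$$
Combining these with Lemma E.2 and applying (E.1) to each consecutive pair yields
$$0\le\frac{\langle p_j,p_k\rangle}{\nu_j}\le2\kappa+\Lambda\kappa\sum_{l=j+1}^k(b_l-1)\le\Lambda\kappa\sum_{l=j+1}^kb_l .$$
For $k-j=2i$, it follows that
$$0\le\Gamma_{jk}\le\Lambda\,\frac{\sum_lb_l}{\prod_lb_l}\le2i\Lambda A^{1-2i}.$$
Since $A\ge10\Lambda$, the off-diagonal entries of each row sum to at most $4\Lambda A^{-1}(1-A^{-2})^{-2}<\frac12$.

For the diagonal, note that $\|y-\Pi y\|^2\le\rho(\nu_0)\le\kappa\nu_0$. Also, (2.1) gives $2|\tilde r|(\nu_0/\tilde\vartheta)^{\tilde r}\le\kappa$. For $j\ge2$ we have $\nu_j\ge A^4\nu_0$, and hence
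$$\Gamma_{jj}=\frac{\rho(\nu_j)-\|y-\Pi y\|^2}{\kappa\nu_j}\ge1-A^{-4|\tilde r|}-A^{-4}>\tfrac12 .$$
Thus $\Gamma$ is strictly diagonally dominant and therefore nonsingular. ∎

*Proof of Theorem 3.4.* (1) Take $n$ modes that are $\Delta$-separated, ordered by variance. Between each consecutive pair, insert a maximizer of $\Phi$. This gives $2n-1$ stationary variances whose consecutive values of $\Phi$ differ by at least $\Delta$. By (E.2), consecutive standard deviations have ratio at least $1+\Delta/\kappa$.

Keep every $L$th of these variances, starting with the first, where $L=\lceil\log A/\log(1+\Delta/\kappa)\rceil$. Lemma E.3 gives $\lfloor(n-1)/L\rfloor\le D$, that is, $n\le L(D+1)$.

(2) Use orthonormal coordinates whose last $\dim\ker R$ axes span $\ker R$. Observe those coordinates directly. They are fitted exactly and do not affect $E$. Choose the other rows of $F$ and entries of $y$, padded with zeros, so that they contribute
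$$\sum_{j=1}^Ds^{2j}(x_j-a_j)^2$$
to the squared residual. As $s\to\infty$, the terms with index above $j$ become constraints at the scale $\nu=s^{2j}\mu$, while those with index below $j$ vanish. Hence
$$E(s^{2j}\mu)\to E_j(\mu):=\min\Big\{P(x)+\frac{(x_j-a_j)^2}{2\mu}:\ x_i=a_i\ \text{for }j<i\le D\Big\}.$$

We choose $a_D,a_{D-1},\dots,a_1$ in this order. Let $P_j(t)$ be the minimum of $P$ under the constraints above and $x_j=t$. It is finite and convex. It also grows superlinearly, because $\phi'(t)\to\infty$ when $r>1$.

If $t$ is the optimal value of $x_j$ for $\mu=1$, then
$$a_j-t\in\partial P_j(t),\qquad E_j(1)-E_j(2)\ge(a_j-t)^2/4.$$
Superlinearity forces $|a_j-t|\to\infty$ as $a_j\to\infty$. We can therefore arrange that $E_j(1)-E_j(2)>\Delta+\kappa$.

For $j=1,\dots,D$, we obtain as $s\to\infty$
$$\Phi(s^{2j})-\Phi(2s^{2j})\to E_j(1)-E_j(2)-\tfrac\kappa2\log2>\Delta.$$
Moreover, $\Phi(s^{2j})-\Phi(2s^{2j-2})\to\infty$, because the data can be fitted exactly and so $E$ is bounded uniformly in $s$ and $\nu$. For large $s$, the points $2,s^2,2s^2,\dots,s^{2D},2s^{2D}$ thus exhibit $D+1$ wells of depth $\Delta$. Lemma 2.2(3) completes the proof. ∎
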